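\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\eps}{\varepsilon}
\newcommand{\sub}{2^{O(\sqrt{\log n})}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\opt}{opt}

\title{Approximation Thresholds for Coloring and Independent Set\\ in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the round complexity of approximate graph coloring in the CONGEST model for every constant approximation ratio, up to $n^{o(1)}$ factors. If $j\le\alpha<j+1$ for an integer $j\ge1$, then coloring a graph of chromatic number $\chi$ with at most $\alpha\chi$ colors takes $n^{1+1/(2^j-1)\pm o(1)}$ rounds. The lower bound holds already for coloring $k$-colorable graphs with $\alpha k$ colors, for every \emph{constant} $k$ that is large enough in terms of $\alpha$. This gives an infinite hierarchy of natural problems with constant-size outputs, whose exponents are $2,\frac43,\frac87,\frac{16}{15},\dots$

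Unweighted maximum independent set behaves differently: its complexity falls from near-quadratic to at most near-linear when the ratio passes $2$. We give a $(2+\eps)$-approximation in $O(n\log^2 n/\eps)$ rounds, and show that a $(2-\eps)$-approximation requires $\Omega(n^2/\log^4 n)$ rounds, for every constant $0<\eps\le1$.

Our algorithms are deterministic and use the unbounded local computation that the model allows. Our lower bounds hold for randomized algorithms, in networks of constant diameter.
\end{abstract}

\section{Introduction}

In the CONGEST model, the $n$ nodes of a network exchange $O(\log n)$-bit messages with their neighbors in synchronous rounds, and local computation is free. Any graph problem can be solved in $O(n^2)$ rounds by collecting the input at one node. Censor-Hillel, Khoury and Paz~\cite{CKP} proved that this is essentially optimal for minimum vertex cover, maximum independent set, and coloring with the optimal number $\chi$ of colors. For coloring, their $\Omega(n^2/\log^2n)$ bound extends to all constant approximation ratios below $4/3$.

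Their paper raises two questions that concern us here. The first asks how the round complexity of these problems depends on the approximation ratio. The second asks whether natural problems can have complexity $n^{1+\delta}$ for a constant $0<\delta<1$, and whether such complexities form a hierarchy. We show that coloring connects the two: \textbf{its approximation trade-off is itself an infinite hierarchy between linear and quadratic time}.

More precisely, fix a constant $\alpha\ge1$ and let $j=\lfloor\alpha\rfloor$. For every sufficiently large constant $k$, we prove that distinguishing $\chi\le k$ from $\chi>\alpha k$ requires $n^{1+1/(2^j-1)}/\sub$ rounds (Section~\ref{sec:lower}). We match this with a deterministic algorithm that colors every graph with $j\chi$ colors in $O(n^{1+1/(2^j-1)}\log^2n)$ rounds (Section~\ref{sec:upper}). Thus the exponent is constant between consecutive integer ratios, and drops at each integer. Some lower bound on $k$ is necessary, since we also find a $\chi^2$-coloring in $O(n\log^2n)$ rounds.

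One might expect the same picture for maximum independent set. For unweighted graphs this is false: \textbf{every constant ratio above $2$ is achievable in near-linear time, and every constant ratio below $2$ requires near-quadratic time} (Section~\ref{sec:is}). Near-quadratic hardness was previously known for ratios below $4/3$~\cite{EGK}. The table summarizes our bounds, omitting $n^{o(1)}$ factors.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
ratio & $\alpha<2$ & $\alpha=2$ & $2<\alpha<3$ & $j\le\alpha<j+1$, $j\ge3$\\ \hline
coloring & $n^2$ & $n^{4/3}$ & $n^{4/3}$ & $n^{1+1/(2^j-1)}$\\
unweighted independent set & $n^2$ & $\le n^{4/3}$ & $\le n$ & $\le n$
\end{tabular}
\end{center}

Our algorithms place no bound on local computation. Constant-factor approximation is NP-hard for both problems, so polynomial local time is impossible unless $\mathrm{P}=\mathrm{NP}$.

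\subsection{The Challenge}

The near-quadratic bounds of~\cite{CKP} come from graphs that store $\Theta(n^2)$ bits on each side of a very small cut. Such graphs cannot be hard for ratio $2$, however many players share them. The players can color the few nodes at the cut with one palette, and their own remaining nodes with a second one.

To go further, the nodes at the cut must be numerous enough to carry a hard instance of their own. Suppose that we aim for $T$ rounds. A layer of $s$ nodes stores $s^2$ bits, so it can afford a cut of size $s^2/T$, and that cut becomes the next layer. If we start from $s=n$ and require the size to reach $1$ after $j$ steps, we get $T=n^{1+1/(2^j-1)}$. Our graphs have $j+1$ such layers. In a yes-instance they share $k$ colors, and in a no-instance each needs almost $k$ colors of its own.

The main difficulty is to make the palettes add up while $k$ stays constant. The usual way to show that $\chi$ is large is to show that independent sets are small. For constant $k$, this calls for a constraint system in which every attempted solution fails on a constant fraction of the variables. Our systems must store $s^2$ bits in about $s$ variables, and they guarantee failure only on an $n^{-o(1)}$ fraction. We therefore argue about all color classes together. Each color defines a partial assignment, and on each of a prescribed family of tuples of variables, almost $k$ colors must \emph{agree}. A potential argument then finds one tuple that breaks up every large agreeing set of incorrect colors. Its length does not depend on $k$, and a family of $s\cdot n^{o(1)}$ tuples is enough to contain it. The proof does not use the PCP theorem.

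The coloring algorithm follows the same recurrence. In $O(T\log^2n)$ rounds it splits any $s$ nodes into clusters, each known to one of its members, with at most $s^2/T$ nodes on edges between clusters. It then recurses on those nodes.

For unweighted independent set, one recursive call suffices. Each cluster repeatedly removes a maximum independent set. If the clusters choose at random among their first few sets, there are few conflicts between them. The union of these first few sets is small enough to be solved almost optimally, and one of the two solutions has nearly half the optimal size.

\subsection{Additional Related Work}

\noindent\textbf{Hardness of Approximation:}
For independent set, Bachrach et al.~\cite{BCD} used error-correcting codes to prove a near-quadratic bound for ratios below $8/7$. Efron, Grossman and Khoury~\cite{EGK} introduced reductions from multi-party promise disjointness. They obtained a near-quadratic bound below $4/3$ and a near-linear bound below $2$. We use the same communication problem, and Section~\ref{sec:islower} adapts their code gadget. For vertex cover, a near-linear $(1+\eps)$-approximation was given recently in~\cite{MVC}. In the LOCAL model, where messages are unbounded, approximate coloring was characterized by Coiteux-Roy et al.~\cite{CDG}.

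\head{Intermediate Complexities:}
Detecting certain specially constructed subgraphs requires super-linear time~\cite{FGKO}, while every fixed subgraph can be detected in polynomially sub-quadratic time~\cite{EFFKO}. These results place problems strictly between linear and quadratic time, without matching exponents. The hierarchy question of~\cite{CKP} was modeled on the theorem of Chang and Pettie~\cite{CP} for the LOCAL model.

\head{Origins of the Tools:}
Our membership test combines low-degree extensions~\cite{BFLS} with Euclidean constructions of induced matchings, as in Alon, Moitra and Sudakov~\cite{AMS}. Representing a set of assignments by a power of $K_k$ is the standard long-code gadget for coloring~\cite{DMR,BBKO}. Obtaining a gap from tuples of variables, without the PCP theorem, is in the spirit of Barto and Kozik~\cite{BK}. On the algorithmic side, Chang and Su~\cite{CS} approximate optimization problems in sparse networks by gathering clusters at leaders. Our clustering uses random network codes~\cite{ACLY}, cut sparsifiers~\cite{BenK,BSS}, and sparse connectivity certificates~\cite{NI}.

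\section{Preliminaries}

The network is connected, $n$ is sufficiently large, logarithms are to base $2$, and $[a]=\{0,\dots,a-1\}$. After $O(n)$ rounds we may assume that $n$ is known and that the identifiers are $[n]$. To \emph{publish} information is to make it known to all nodes. Publishing $b$ words of $O(\log n)$ bits takes $O(b+n)$ rounds, by pipelining on a spanning tree. Our lower bounds apply to algorithms that succeed with probability at least $2/3$.

\subsection{Communication Complexity}

In \emph{promise disjointness}, $t$ players hold sets $S_0,\dots,S_{t-1}\subseteq[K]$ and communicate on a shared blackboard. An instance is either \emph{disjoint}, meaning that the sets are pairwise disjoint, or \emph{intersecting}, meaning that one element lies in all the sets and they are otherwise pairwise disjoint. For constant $t$, deciding which case holds requires $\Omega(K)$ bits, even with public randomness and error $1/3$~\cite{CKS}.

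\subsection{Lower Bound Graphs}

We extend the frameworks of~\cite{CKP,EGK} to graphs that contain several instances, each with its own cut.

\begin{definition}\label{def:family}
Let $W$ be a set of \emph{sites}. An \emph{input} gives each site $w$ an instance $(S_{w,p})_{p\in[t]}$ of promise disjointness over $[K_w]$. A \emph{family of lower bound graphs} for a promise problem, with cut sizes $(C_w)_{w\in W}$, assigns to each input a graph on a fixed set $V$ of $n$ nodes, so that:
\begin{enumerate}
\item For each site $w$ there is a fixed partition of $V$ into $t$ parts such that $S_{w,p}$ affects only edges inside part $p$, and at most $C_w$ edges join different parts.
\item The graph is a yes-instance if all sites are intersecting, and a no-instance if all sites are disjoint.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:framework}
If a promise problem has such a family with constant $t$ and $|W|$, then deciding it requires $\Omega\big(\min_w K_w/(C_w\log n)\big)$ rounds.
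\end{theorem}

\begin{proof}
Let $\gamma=1/(4|W|)$, and let $\beta>0$ be a small constant. For every $K$ there are distributions on intersecting and on disjoint instances such that every deterministic protocol with at most $\beta K$ bits has advantage less than $\gamma$. Here the advantage is the acceptance probability under the first distribution minus that under the second. Indeed, otherwise the minimax theorem gives a public-coin protocol with $\beta K$ bits whose acceptance probability on every intersecting instance exceeds that on every disjoint instance by at least $\gamma$. Repeating it $O(1/\gamma^2)$ times contradicts the $\Omega(K)$ bound.

Draw the instances of the sites independently from these distributions, and switch the sites from intersecting to disjoint one at a time. The acceptance probability of a correct $T$-round algorithm falls by at least $1/3$ in total, so it falls by more than $\gamma$ at some site $w$. Fix the other instances and the coins so as to preserve this advantage. The players of $w$ can now simulate their parts of the graph, writing the messages that cross between parts on the blackboard. This takes $O(TC_w\log n)$ bits, which must exceed $\beta K_w$.
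\end{proof}

\section{Super-Linear Lower Bounds for Approximate Coloring}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every integer $j\ge1$ and every $0<\eps\le1$ there is a $k_0$ such that the following holds for each constant $k\ge k_0$. Distinguishing $\chi\le k$ from $\chi>(j+1-\eps)k$ requires
\[
n^{1+1/(2^j-1)}\big/\sub
\]
rounds, even in networks of constant diameter. The same bound holds for coloring a $k$-colorable graph with at most $(j+1-\eps)k$ colors.
\end{theorem}

We first store a set in a small system of constraints. We then turn copies of this system into a graph, and analyze its colorings.

\subsection{A Membership Test that Tolerates Missing Values}

A \emph{system} consists of variables over $\Sigma=\{0,1\}^2$ and constraints, each on at most two variables. A partial assignment is \emph{legal} if it satisfies every constraint whose variables are all assigned. Fix a code $\Enc:[n^2]\to\Sigma^\ell$ with $\ell=O(\log n)$ that is linear in the bits of its argument, and in which distinct codewords differ in more than $\ell/2$ positions. It exists by the Gilbert--Varshamov bound over $\mathbb F_4$.

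\begin{lemma}\label{lem:test}
Let $2\le s\le n$ and $S\subseteq[s^2]$. There is a system on variables $X\cup Y$, where $X$ is a sequence of $\ell$ variables, $|Y|\le s\cdot\sub$, and only the constraints depend on $S$, such that:
\begin{enumerate}
\item For each $x\in S$, the assignment $X=\Enc(x)$ extends to a legal total assignment.
\item If a legal partial assignment assigns all of $X$ and leaves fewer than $s\cdot2^{-\lceil\sqrt{\log n}\rceil-1}$ variables of $Y$ unassigned, then it has $X=\Enc(x)$ for some $x\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\lceil\sqrt{\log n}\rceil$ and $p=\lceil s^{1/m}\rceil$, and take a prime $q$ with $2p\le q\le4p$. Then $q\le\sub$ and $s\le q^m\le8^ms$. Identify $\mathbb F_q$ with $[q]$. Sums and inner products of vectors below are over the integers. Write $x\in[s^2]$ in base $p$ as a pair $(i,\kappa)\in[p]^m\times[p]^m$. For each $i\in[p]^m$, let $P_i$ be the $m$-variate polynomial over $\mathbb F_q$, of degree less than $p$ in each variable, whose value at $\kappa\in[p]^m$ is $1$ if $(i,\kappa)\in S$ and $0$ otherwise.

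The variables of $Y$ are divided into \emph{blocks}. A block represents a Boolean circuit of size polynomial in $q$ and $\log n$ whose output is required to be $1$. It has a variable for each wire, and a variable for each gate that holds the two input bits of the gate. Constraints on at most two variables enforce correct evaluation. The inputs of every block include a number $x=(i,\kappa)$ and a copy of $X$, tied to $X$ bit by bit. The block checks that $x<s^2$ and that the copy equals $\Enc(x)$. The blocks are as follows.
\begin{itemize}
\item For $v\in[2q]^m$, the block $B'_v$ has, for each $a\in[3mq^2]$, a wire indicating that $\ip{i}{v}=a$.
\item For $v\in[q]^m$, the block $B_{0,v}$ has a further input $y\in\mathbb F_q$, called its \emph{value}. For each $(a,b)\in[3mq^2]\times\mathbb F_q$ it has a wire indicating that $\ip{i}{2v+i}=a$ and $y=b$.
\item For $1\le r\le m$ and $v\in[q]^m$, the block $B_{r,v}$ also has a value $y$. It holds tied copies of the values of the $q$ blocks $B_{r-1,v'}$ with $v'$ on the line through $v$ in direction $r$. It checks that, as a function of $v'_r$, they form a polynomial of degree less than $p$ whose value at $\kappa_r$ is $y$. If $r=m$, it also checks that $y=1$.
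\end{itemize}
This gives $|Y|\le s\cdot\sub$. The \emph{intended} value of $B_{r,v}$ is $P_i(\kappa_1,\dots,\kappa_r,v_{r+1},\dots,v_m)$.

The set $S$ enters only through the following constraints. For every $i'\in[p]^m$, $v\in[q]^m$ and $b\ne P_{i'}(v)$, wire $(\ip{i'}{2v+i'},b)$ of $B_{0,v}$ and wire $\ip{i'}{v+i'}$ of $B'_{v+i'}$ may not both be $1$.

For the first property, give all blocks the number $x=(i,\kappa)\in S$ and their intended values. All circuits accept. Suppose that both wires of a forbidden pair were $1$. Then
\[
\ip{i}{2v+i}=\ip{i'}{2v+i'}\qquad\text{and}\qquad\ip{i}{v+i'}=\ip{i'}{v+i'}.
\]
Subtracting twice the second equation from the first gives $\|i-i'\|^2=0$. Hence $b=P_i(v)=P_{i'}(v)$, a contradiction.

For the second property, call a block \emph{intact} if all its variables are assigned. Fewer than $e=q^m2^{-m-1}$ blocks are not intact. Hence $X=\Enc(x)$ for some $x=(i,\kappa)$, and all intact blocks hold this $x$. Call $B_{r,v}$ \emph{right} if it is intact and has its intended value, and let $e_r$ count the $v$ for which it is not right.

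If $B_{0,v}$ and $B'_{v+i}$ are intact, then the constraints with $i'=i$ make $B_{0,v}$ right. So $e_0<e$. For $r\ge1$, an intact block $B_{r,v}$ is right whenever at least $q/2\ge p$ of the blocks that it reads are right. At most $2e_{r-1}/q$ lines in direction $r$ fail this condition, so $e_r<2e_{r-1}+e$. It follows that $e_m<2^{m+1}e=q^m$. Some block $B_{m,v}$ is therefore right, which gives $P_i(\kappa)=1$ and $x\in S$.
\end{proof}

\subsection{The Family of Lower Bound Graphs}

We choose constants in the following order. Let
\[
J=j+1,\qquad\delta=\frac{\eps}{2J^3},\qquad t=\lceil1/\delta\rceil,\qquad\eta=\frac1{8j}.
\]
Take an integer $R\ge t^jJ^2/(\eta\delta^2)$ with $(7/8)^R<\delta$, and put $L=4^{2R}$ and $M=L^2+1$. Finally, let $k$ be any constant greater than $JML^2\delta^{-L}$. Hidden constants in this section may depend on all of these.

Let $\sigma=\lfloor n/2^{C\sqrt{\log n}}\rfloor$ for a large constant $C$, and let $\tau=\sigma^{1+1/(2^j-1)}$. For $0\le h\le j$ put $s_h=\lceil\tau(\sigma/\tau)^{2^h}\rceil$. Then
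\begin{equation}\label{eq:sizes}
\sigma=s_0>s_1>\dots>s_j=1\qquad\text{and}\qquad s_{h-1}^2\ge\tau s_h/2\quad(1\le h\le j).
\end{equation}
The sites are the internal vertices of a complete $t$-ary tree of height $j$, whose leaves have height $0$. A site at height $g$ has one subset of $[s_{g-1}^2]$ for each of its children. For a leaf $u$, let $S(u,g)$ be the set that its ancestor at height $g$ has for the child leading to $u$.

Each leaf $u$ has a system of its own. It contains sequences $X_0,\dots,X_j$ of $\ell$ variables each, where $X_0$ is unconstrained. For every pair $0\le h<g\le j$ it contains the system of Lemma~\ref{lem:test} with $s=s_h$, $S=S(u,g)$, $X=X_g$, and fresh variables $Y_{h,g}$. All leaves use the same names for their variables.

For $h<j$, let $V_h=\bigcup_{g>h}(X_g\cup Y_{h,g})$. Let $\mu_h$ be the distribution that picks one of these $2(j-h)$ sets uniformly, and then a uniform variable in it. By Lemma~\ref{lem:test}, there is a $\theta=2^{-O(\sqrt{\log n})}$ with the following property.
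\begin{itemize}
\item[$(*)$] If a partial assignment is legal for leaf $u$, and its unassigned variables in $V_h$ have $\mu_h$-measure less than $\theta$, then it has $X_g\in\Enc(S(u,g))$ for all $g>h$.
\end{itemize}
Fix a family $\mathcal F_h\subseteq V_h^R$ that meets every product of $R$ subsets of $V_h$, each of measure at least $\theta/\log n$. There are at most $2^{R|V_h|}$ products, so $\lceil R|V_h|(\log n/\theta)^R\rceil$ independent samples from $\mu_h^R$ do so with positive probability. Let $\mathcal F_j$ contain only the empty tuple. Then $|\mathcal F_h|\le s_h\cdot\sub$ for all $h$, and these families do not depend on the input.

\head{The fixed graph construction:}
A \emph{cloud} of \emph{layer} $h$ is a quadruple $D=(u,h,F,Q)$, where $u$ is a leaf, $F\in\mathcal F_h$ and $Q\in X_h^R$. Let $\mathcal A(D)$ be the set of all assignments to the variables that occur in $F$ or $Q$, so that $4\le|\mathcal A(D)|\le L$. The cloud has a node $(D,f)$ for each function $f:\mathcal A(D)\to[k]$.

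Some pairs of clouds $D,D'$ will be \emph{linked}, with a relation of \emph{compatibility} between $\mathcal A(D)$ and $\mathcal A(D')$. Distinct nodes $(D,f)$ and $(D',f')$ are adjacent exactly when $D$ and $D'$ are linked and
\[
f(a)\ne f'(a')\quad\text{for all compatible pairs }(a,a').
\]
For distinct leaves $u,u'$ with the same ancestor at height $h$, we link $(u,h,F,Q)$ to $(u',h,F,Q')$, for all $F$, $Q$ and $Q'$. Two assignments are compatible if they agree on the variables common to $Q$ and $Q'$. The tuple $F$ is the same at both ends, so layer $h$ contributes only $s_h\cdot\sub$ edges between leaves.

\head{Adding edges corresponding to the sets:}
Any two clouds of the same leaf are linked, and each cloud is linked to itself. Here two assignments are compatible if they agree on their common variables and their union is legal in the system of the leaf.

\medskip
The graph has $\sigma\cdot\sub$ nodes, which is at most $n$ if $C$ is large enough. We attach pendant nodes to one fixed node to reach exactly $n$. In linked clouds, functions with disjoint ranges are always adjacent. So each node of a cloud is adjacent to at least $k-L\ge2$ constant functions in each layer-$j$ cloud of its leaf. All layer-$j$ clouds are linked to one another, and hence the diameter is constant for every input.

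\subsection{Analyzing a Coloring}

Fix an input and a proper coloring with $c\le Jk$ colors. We say that a color $z$ is \emph{pinned at $a$} in a cloud $D$ if there are $M$ nodes $(D,f)$ of color $z$, called \emph{petals}, that share one value $f(a)$ and have pairwise distinct values at every $b\ne a$. Given any set of at most $L$ values, some petal avoids all of them at every $b\ne a$. This is because each pair of an assignment $b\ne a$ and a value rules out at most one petal, and $M>L^2$.

\begin{claim}\label{claim:pin}
If a color is pinned at $a$ in $D$ and at $a'$ in a linked cloud $D'$, then $a$ and $a'$ are compatible. Moreover, every cloud has an assignment at which at least $(1-\delta)k$ colors are pinned.
\end{claim}

\begin{proof}
Choose a petal $f$ in $D$ that avoids, outside $a$, the shared value of the petals in $D'$. Then choose a petal $f'$ in $D'$ that avoids, outside $a'$, the range of $f$. Now $f(b)=f'(b')$ is possible only for $(b,b')=(a,a')$. The two nodes are distinct and have the same color, so they are not adjacent. Hence $a$ and $a'$ are compatible.

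For the second part, fix $D$ and let $d=|\mathcal A(D)|$. Inside $D$, only equal assignments can be compatible, so any two functions of the same color agree somewhere.

Suppose that $z$ is pinned at $a$ with shared value $i$. Then every function $f'$ of color $z$ has $f'(a)=i$, because some petal differs from $f'$ everywhere outside $a$.

Suppose instead that $z$ is not pinned in $D$, and fix a function $f_0$ of color $z$, if there is one. Every function of color $z$ agrees with $f_0$ at some $a$. Among those that do so at a given $a$, take a maximal family with pairwise distinct values at every $b\ne a$. It has fewer than $M$ members, and each of the functions in question agrees with a member at some $b\ne a$. There are thus at most $MLk^{d-2}$ of them, and at most $ML^2k^{d-2}$ nodes of $D$ have color $z$.

If fewer than $(1-\delta)k$ colors were pinned at each $a$, then at least $(\delta k)^d\ge\delta^Lk^d$ functions would avoid, at each $a$, the shared values of all the colors pinned there. None of these functions has a pinned color. So $\delta^Lk^d\le Jk\cdot ML^2k^{d-2}$, contrary to the choice of $k$.
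\end{proof}

For a leaf $u$ and a color $z$, let $A_{u,z}$ be the union of the assignments at which $z$ is pinned in the clouds of $u$. Constraints involve at most two variables, so by Claim~\ref{claim:pin} this is a legal partial assignment. Call $z$ \emph{good at $(u,h)$} if, for every $g>h$, there is an $x\in S(u,g)$ such that $A_{u,z}$ is defined and agrees with $\Enc(x)$ on at least $7/8$ of $X_g$. For $h=j$ all colors are good.

The next claim is the central step of the proof.

\begin{claim}\label{claim:split}
For each $h$ there is a tuple $F_h\in\mathcal F_h$ with the following property. For every leaf $u$ and every assignment $a$ to $F_h$, there are fewer than $\delta k$ colors $z$ such that $A_{u,z}$ extends $a$ and $z$ is not good at $(u,h)$.
\end{claim}

\begin{proof}
We may assume that $h<j$. The \emph{type} of a variable $y\in V_h$ is the list of the values $A_{u,z}(y)$ over all leaves $u$ and colors $z$, with a special symbol for ``unassigned''. The number of types is bounded by a constant. Call a variable \emph{common} if the variables of its type have measure at least $\theta/\log n$. For large $n$, the variables that are not common have total measure less than $\theta$.

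We build a sequence of common variables, starting from the empty one. At each leaf $u$, consider the colors that are not good at $(u,h)$ and whose assignments are defined on the entire current sequence. Divide them into \emph{groups} according to their values on it. Suppose that a group $\Gamma$ at a leaf $u$ has $|\Gamma|\ge\delta k$.

Call a variable \emph{stable} if at least $(1-\eta)|\Gamma|$ of the assignments $A_{u,z}$, $z\in\Gamma$, give it the same value. These values form a partial assignment $A$ on the stable variables. Since $\eta<1/2$, on any two stable variables $A$ coincides with some $A_{u,z}$. So $A$ is legal.

If the unstable variables of $V_h$ had measure less than $\theta$, then by $(*)$, $A$ would have $X_g\in\Enc(S(u,g))$ for all $g>h$. For a random $z\in\Gamma$, the expected number of variables of $\bigcup_{g>h}X_g$ on which $A_{u,z}$ is undefined or differs from $A$ would be at most $\eta j\ell=\ell/8$. Some color of $\Gamma$ would then be good, which is false. Hence some unstable variable is common, and we append it to the sequence.

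Consider the sum of the squared sizes of all groups at all leaves. It starts at no more than $t^jJ^2k^2$. Appending a variable can only split or shrink groups, and it replaces $\Gamma$ by groups smaller than $(1-\eta)|\Gamma|$. So the sum falls by at least $\eta|\Gamma|^2\ge\eta\delta^2k^2$. After at most $R$ steps, all groups are smaller than $\delta k$. Pad the sequence to length $R$ with common variables.

The groups depend only on the types of the variables in the sequence. Each of these types has measure at least $\theta/\log n$, so $\mathcal F_h$ contains a tuple with the same sequence of types. We take it as $F_h$.
\end{proof}

\begin{lemma}\label{lem:gap}
If all sites are intersecting, then $\chi\le k$. If all sites are disjoint, then $\chi>(J-\eps)k$.
\end{lemma}

\begin{proof}
Suppose that each site $w$ has a common element $x_w$. At each leaf, set $X_g=\Enc(x_w)$, where $w$ is its ancestor at height $g\ge1$, and extend this to a legal total assignment by Lemma~\ref{lem:test}. This selects an assignment $a_D$ in every cloud $D$, and the selections in linked clouds are compatible. Giving $(D,f)$ the color $f(a_D)$ is then a proper $k$-coloring, which extends to the pendant nodes.

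Now suppose that all sites are disjoint, and that there is a proper coloring with $c\le(J-\eps)k$ colors. Let $Z_{u,h}$ be the set of colors that are good at $(u,h)$ and are pinned in $(u,h,F_h,Q)$ for at least a $\delta$ fraction of the tuples $Q\in X_h^R$. By Claims~\ref{claim:pin} and~\ref{claim:split}, at least $(1-2\delta)k$ good colors are pinned in each of these clouds. Averaging over $Q$ gives
\begin{equation}\label{eq:palette}
|Z_{u,h}|\ge(1-2\delta)k-\delta c .
\end{equation}
Since $(7/8)^R<\delta$, the tuples $Q$ for which a color of $Z_{u,h}$ is pinned cover at least $7/8$ of $X_h$.

Fix $h<g$, a site $w$ at height $g$, and a color $z$. We show that all leaves $u$ below $w$ with $z\in Z_{u,h}\cap Z_{u,g}$ lie below a single child of $w$. Let $u$ and $u'$ be two such leaves. Their layer-$g$ clouds with tuple $F_g$ are linked, so by Claim~\ref{claim:pin}, $A_{u,z}$ and $A_{u',z}$ are defined and equal on at least $3/4$ of $X_g$. As $z$ is good at $(u,h)$ and at $(u',h)$, these assignments agree on $7/8$ of $X_g$ with $\Enc(x)$ and $\Enc(x')$, respectively, for some $x\in S(u,g)$ and $x'\in S(u',g)$. The two codewords then agree in at least half of their positions, so $x=x'$. The sets of different children are disjoint, and the assertion follows.

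Consequently, for a uniformly random leaf $u$, the expectation of $|Z_{u,h}\cap Z_{u,g}|$ is at most $c/t\le\delta c$. Applying inclusion--exclusion to $Z_{u,0},\dots,Z_{u,j}$, taking expectations and using~\eqref{eq:palette}, we obtain
\[
c\ \ge\ J\big((1-2\delta)k-\delta c\big)-\tfrac{J^2}{2}\,\delta c\ \ge\ Jk-\delta k\big(2J+J^2+\tfrac{J^3}{2}\big)\ \ge\ \big(J-\tfrac34\eps\big)k,
\]
a contradiction.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:lower}}
Consider a site $w$ at height $h$. Give player $p$ the clouds of the leaves below child $p$ of $w$, and give the clouds of all other leaves to player $0$. Pendant nodes go with their neighbor. Each set of $w$ affects only edges inside the part of its player. Edges between parts belong to layers $h,\dots,j$, so $C_w\le s_h\cdot\sub$, while $K_w=s_{h-1}^2$. By Lemma~\ref{lem:gap} we have a family of lower bound graphs. Theorem~\ref{thm:framework} and~\eqref{eq:sizes} now give a lower bound of $\tau/\sub=n^{1+1/(2^j-1)}/\sub$ rounds.

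A coloring algorithm yields a decision algorithm. We run it for its stated number of rounds, and then check that its output is a proper coloring with at most $(j+1-\eps)k$ colors. The check takes $O(1)$ rounds, as the diameter and $k$ are constant.
\end{proofof}

\section{Matching Algorithms for Approximate Coloring}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every constant integer $j\ge1$, there is a deterministic algorithm that colors any graph with at most $j\chi$ colors in $O(n^{1+1/(2^j-1)}\log^2n)$ rounds. There is also a deterministic algorithm that uses at most $\chi^2$ colors and $O(n\log^2n)$ rounds. Both use unbounded local computation.
\end{theorem}

Together with Theorem~\ref{thm:lower} for $\eps=j+1-\alpha$, this determines the exponent for every constant ratio $\alpha\in[j,j+1)$. All our algorithms rest on the following lemma.

\begin{lemma}\label{lem:cluster}
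Let $U$ be a publicly known set of $N$ nodes of $G$, and let $T\ge n$. In $O(T\log^2n)$ deterministic rounds, the network can publish a partition of $U$ into clusters, and a leader in each cluster, such that each leader knows the subgraph induced by its cluster, and at most $N^2/(2T)$ edges join different clusters.
\end{lemma}

\subsection{Learning from Well-Connected Nodes}

Two nodes are \emph{$\lambda$-connected} if every cut that separates them has at least $\lambda$ edges. Edge weights are ignored in this definition.

\begin{claim}\label{claim:learn}
Let $m,\lambda\ge1$ be known. Let $H$ be a subgraph of the network on $U$ with at most $m$ edges and $O(\log n)$-bit edge weights, in which each node knows its own edges. In $O(n+m/\lambda)$ deterministic rounds, every node $v$ can learn a weighted subgraph of $H$ that includes all edges at nodes that are $\lambda$-connected to $v$ in $H$.
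\end{claim}

\begin{proof}
The \emph{view} of a node consists of its identifier, its weighted edges in $H$, the round number, and all messages received so far. Fix a function $\varphi$ that maps a view and the identifier of a neighbor to $\lceil\log n\rceil$ bits. For $\rho=2n+\lceil C'm/\lambda\rceil$ rounds, where $C'$ is a large constant, each node sends to each of its neighbors in $H$ the corresponding value of $\varphi$.

Let $\varphi$ be uniformly random. Fix two possible inputs $H,H'$ and two nodes $u,v$ that are $\lambda$-connected in $H$, where the weighted edges at $u$ differ in the two inputs. Let $\Delta_i$ be the set of nodes whose views differ in the two executions after $i$ rounds. These sets only grow, and $u\in\Delta_0$.

If $v\notin\Delta_i$, then at least $\lambda$ edges of $H$ leave $\Delta_i$. They belong to $H'$ too, since their outer endpoints have equal views. On each of them, the two executions next send values of $\varphi$ at distinct arguments that have not been used before. Hence, conditioned on the earlier rounds, $\Delta_{i+1}=\Delta_i$ with probability at most $n^{-\lambda}$. The set can grow in at most $n$ rounds, so
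\[
\Pr[v\notin\Delta_\rho]\le2^\rho n^{-\lambda(\rho-n)}\le n^{-\lambda\rho/4}\le n^{-C'm/4}.
\]
There are $n^{O(m)}$ choices of $(H,H',u,v)$. For large $C'$, some $\varphi$ therefore has $v\in\Delta_\rho$ for all of them. All nodes find the first such $\varphi$ by exhaustive search, and use it. At the end, $v$ outputs the weighted edges common to all inputs that are consistent with its view.
\end{proof}

The \emph{$\lambda$-cores} of a graph are its maximal $\lambda$-edge-connected subgraphs, where single nodes are allowed. They partition the nodes, and can be found by repeatedly splitting a part along a cut with fewer than $\lambda$ edges. So in an $N$-node graph, at most $\lambda N$ edges join different $\lambda$-cores.

\begin{claim}\label{claim:sparse}
In $O(n\log^2n)$ deterministic rounds, the network can publish a weighted graph $H$ on $U$ in which the weight of each cut is within a factor $2$ of its size in $G[U]$.
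\end{claim}

\begin{proof}
We use the theorem of~\cite{BSS} that every weighted graph on $d$ nodes has a reweighted subgraph with $O(d/\xi^2)$ edges that preserves all cuts up to a factor $1\pm\xi$. Take $\xi=1/(100\log n)$.

Start with $H=G[U]$ and the bound $m=N^2$ on its number of edges. While $m$ exceeds a large constant times $N\log^2n$, apply Claim~\ref{claim:learn} with $\lambda=\lfloor m/(4N)\rfloor$, in $O(n)$ rounds. Each node learns a subgraph of $H$ that contains its $\lambda$-core, and so it can identify that core. The members of each core replace it by the same sparsifier, with weights rounded up to multiples of $n^{-4}$. At most $m/4+O(N\log^2n)\le m/2$ edges remain, so we halve $m$.

There are at most $2\log n$ iterations. Each changes a cut by a factor $1\pm\xi$ and an additive term of at most $n^{-2}$, and empty cuts stay empty. So all cuts stay within a factor $2$ of their original sizes, and all weights have $O(\log n)$ bits. Finally, we publish the $O(N\log^2n)$ remaining edges.
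\end{proof}

\subsection{Clustering and Coloring}

\begin{proofof}{Lemma~\ref{lem:cluster}}
Publish $H$ as in Claim~\ref{claim:sparse}, and let $B=64T\log n$. We run a phase for each $i\ge0$ with $m_i=N^2/2^i>B$. There are at most $2\log n$ phases. Let $\lambda_i=\lceil m_i/B\rceil\le2m_i/B$.

Two nodes are in the same \emph{$i$-class} if no cut of weight less than $2\lambda_i$ in $H$ separates them. An $i$-class is \emph{large} if it has at least $m_i/(2N)$ nodes. All nodes can compute the classes. Members of an $i$-class are $\lambda_i$-connected in $G[U]$, and each $4\lambda_i$-core of $G[U]$ lies within one $i$-class. A large $i$-class is contained in a large class of every later phase.

\head{Removing edges.}
At the start of phase $i$ we have a subgraph $G_i$ of $G[U]$ with at most $m_i$ edges, in which each cut retains either all its original edges or at least $\lambda_i$ of them. Initially $G_0=G[U]$. By Claim~\ref{claim:learn}, in $O(B)$ rounds all members of each $i$-class $X$ learn $G_i[X]$. If $X$ is large, they keep only $\lambda_i$ successive maximal spanning forests of $G_i[X]$, chosen by a fixed rule. This defines $G_{i+1}$.

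A cut that loses an edge retains an edge from each of the forests, so the condition on cuts is preserved. The graph $G_{i+1}$ has at most $m_i/4$ edges inside small classes, $\lambda_iN$ inside large classes, and $4\lambda_iN$ between classes. Since $5\lambda_iN\le m_i/4$, it has at most $m_{i+1}$ edges. After the last phase we publish the remaining edges, of which there are at most $B$. The total time is $O(B\log n)=O(T\log^2n)$.

\head{Choosing the clusters.}
There are at most $2N^2/m_i$ large $i$-classes. As long as two of them are not separated by a cut chosen for phase $i$, choose a cut of weight less than $2\lambda_i$ in $H$ that separates them. Such a cut splits no $i$-class, so at most $2N^2/m_i$ cuts are chosen. Each has fewer than $4\lambda_i\le8m_i/B$ edges in $G[U]$. The clusters are the parts of the common refinement of the cuts of all phases. At most $2\log n\cdot16N^2/B=N^2/(2T)$ edges join different clusters.

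\head{Choosing the leaders.}
A cluster $P$ meets at most one large class in each phase. Take the first phase in which it meets one, and choose its leader $v$ in the intersection. If there is no such phase, any member of $P$ will do. The class of $v$ stays large in all later phases, so whenever a large class meets $P$, it is the class of $v$. Thus every removed edge of $G[P]$ was learned by $v$, and every other edge of $G[P]$ was published. The clusters and leaders are determined by $H$, so all nodes know them.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:upper}}
Let $T=2n^{1+1/(2^j-1)}$ and $U_0=V$. For $h=0,\dots,j-1$, apply Lemma~\ref{lem:cluster} to $U_h$, and publish the set $U_{h+1}$ of endpoints of the edges between its clusters. Then $|U_{h+1}|\le|U_h|^2/T$, and so $|U_h|\le T(n/T)^{2^h}$. For $h=j$ this is less than $1$. The $j$ sets $U_h\setminus U_{h+1}$ therefore partition $V$.

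Each component of $G[U_h\setminus U_{h+1}]$ lies in a single cluster of $U_h$. The leader of that cluster colors it optimally, using a palette reserved for $h$. At most $j\chi$ colors are used, and publishing them takes $O(n)$ rounds.

For the second algorithm, apply Lemma~\ref{lem:cluster} once, with $U=V$ and $T=n$, and publish the at most $n/2$ edges between clusters. All nodes compute the same optimal coloring of the graph formed by these edges, and the leaders publish optimal colorings of their clusters. Each node outputs its pair of colors.
\end{proofof}

\section{A Threshold at Ratio 2 for Maximum Independent Set}\label{sec:is}

In this section graphs are unweighted. We write $\opt(U)$ for the size of a largest independent set in $G[U]$, and $\opt=\opt(V)$.

\subsection{A Near-Linear Algorithm Above Ratio 2}

\begin{theorem}\label{thm:isupper}
For every $0<\eps\le1$, there is a deterministic algorithm, with unbounded local computation, that finds an independent set of size at least $\opt/(2+\eps)$ in an unweighted graph in $O(n\log^2n/\eps)$ rounds.
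\end{theorem}

\begin{proof}
Let $\delta=\eps/12$ and $T=n/\delta$. Apply Lemma~\ref{lem:cluster} to $V$, and publish the set $E'$ of edges between clusters, which has $|E'|\le\delta n$. Let $I_1$ be a maximum independent set of $G-E'$, let $I_2$ be a maximum independent set of what remains of $G-E'$ after removing $I_1$, and so on. The graph $G-E'$ is the disjoint union of the clusters, so the leaders compute this entire sequence locally. They publish the index of every node in $O(n)$ rounds.

Let $K_i=I_1\cup\dots\cup I_i$, and let $r$ be the least integer with $r|K_r|\ge n$. Put $K=K_{r-1}$, which is empty if $r=1$. We compute two independent sets of $G$.

\head{The first set.}
Suppose that each cluster $P$ picks an independent uniform index $i\in\{1,\dots,r\}$ and selects $I_i\cap P$. The expected number of selected nodes is $|K_r|/r$. Only edges of $E'$ can have both endpoints selected, and the expected number that do is at most $|E'|/r^2\le\delta|K_r|/r$. After deleting an endpoint of each such edge, some choice of indices leaves an independent set of size at least $(1-\delta)|K_r|/r$. All the data involved is public, so the nodes find the same such choice without communication.

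The sizes $|I_i|$ are non-increasing, so $|K_r|/r\ge|I_r|\ge\opt(V\setminus K)$. Hence the first set has size at least $(1-\delta)\opt(V\setminus K)$. Its existence also shows that $|K_r|\le2r\cdot\opt$.

\head{The second set.}
If $r\ge2$, the choice of $r$ gives $|K|<n/(r-1)$. Therefore
\[
|K|^2\le\frac{n}{r-1}\cdot2r\cdot\opt\le4n\cdot\opt,
\]
and the final bound also holds for $r=1$. Apply Lemma~\ref{lem:cluster} to $K$. At most $|K|^2/(2T)\le2\delta\opt$ edges join the new clusters. Each leader publishes a maximum independent set of its cluster, and we delete an endpoint of each edge inside the union of these sets. At least $\opt(K)-2\delta\opt$ nodes remain.

\medskip
Since $\opt\le\opt(K)+\opt(V\setminus K)$, the two sizes sum to at least $(1-3\delta)\opt$. The larger set has size at least $(1-\eps/4)\opt/2\ge\opt/(2+\eps)$.
\end{proof}

The ratio $2$ itself is achievable in $O(n^{4/3}\log^2n)$ rounds. The proof of Theorem~\ref{thm:upper} with $j=2$ splits $V$ into two sets, on each of which the leaders can find a maximum independent set.

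\subsection{A Near-Quadratic Lower Bound Below Ratio 2}\label{sec:islower}

\begin{theorem}\label{thm:islower}
For every constant $0<\eps\le1$, finding an independent set of size at least $\opt/(2-\eps)$ in an unweighted graph requires $\Omega(n^2/\log^4n)$ rounds, even in networks of diameter at most $3$.
\end{theorem}

The constructions of~\cite{CKP,EGK} describe an element of the universe by two coordinates. We describe it by $r$ coordinates, any two of which determine it.

\head{The fixed graph construction:}
Choose a constant integer $r$ with $2r/(r+4)>2-\eps$, and let $t=2r^5$. Let $q>r$ be a prime. Fix a code $E:\mathbb F_q\to\Gamma^\ell$, over an alphabet of constant size and with $\ell=\Theta(\log q)$, in which distinct codewords agree in at most $\ell/(4r^2)$ positions. A random code has this property if $|\Gamma|$ and $\ell/\log q$ are large enough.

For each player $p\in[t]$ and each \emph{point} $(i,v)\in[r]\times\mathbb F_q$, there is an independent set $A_{p,i,v}$ of $\ell$ nodes. Player $p$ also has a \emph{symbol node} $(p,i,h,a)$ for each $i\in[r]$, $h\in[\ell]$ and $a\in\Gamma$. It is adjacent to $(p',i,h,a')$ for all $a'\ne a$ and all $p'$, including $p'=p$. It is also adjacent to all of $A_{p,i,v}$ whenever $E(v)_h\ne a$. Finally, each player has a hub that is adjacent to all its other nodes and to all other hubs.

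\head{Adding edges corresponding to the sets:}
The universe consists of the $q^2$ lines $i\mapsto b+b'i$ over $\mathbb F_q$. For distinct points $(i,v)$ and $(i',v')$, we join $A_{p,i,v}$ completely to $A_{p,i',v'}$, unless $i\ne i'$ and the line through the two points belongs to $S_p$.

\begin{lemma}\label{lem:isgap}
If the sets are intersecting, then $\opt\ge2rt\ell$. If they are disjoint, then $\opt\le(r+4)t\ell$.
\end{lemma}

\begin{proof}
If a line with points $(i,v_i)$, $i\in[r]$, belongs to all the sets, take all the sets $A_{p,i,v_i}$ and all the nodes $(p,i,h,E(v_i)_h)$. They form an independent set of size $2rt\ell$.

Now let the sets be disjoint, and let $I$ be independent. For each $i$, the symbol nodes of all players in $I$ define a single partial word of length $\ell$. Call $(i,v)$ a \emph{candidate} if $E(v)$ agrees with this word in at least $\ell/r$ positions. There are fewer than $2r$ candidates for each $i$, since $2r$ of them would cover at least $2\ell-\binom{2r}{2}\ell/(4r^2)>\ell$ positions. So fewer than $2r^4=t/r$ lines pass through two candidates. By disjointness, fewer than $t/r$ players hold such a line. Each of them has at most $2r\ell$ nodes in $I$, for a total of at most $2t\ell$.

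Consider any other player $p$. If its hub is in $I$, then it has only one node in $I$. Otherwise, for each $i$, the set $I$ meets at most one set $A_{p,i,v}$, and contains at most $\ell$ symbol nodes of the form $(p,i,\cdot,\cdot)$. If these contribute more than $\ell+\ell/r$ nodes together, then $I$ meets $A_{p,i,v}$ for a candidate $(i,v)$. This happens for at most one $i$, as otherwise $S_p$ would contain a line through two candidates. So the player has at most $r(\ell+\ell/r)+\ell=(r+2)\ell$ nodes in $I$, and the lemma follows.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:islower}}
Choose $q=\Theta(n/\log n)$ so that the graph has at most $n$ nodes. Pad it with a clique that belongs to player $0$ and is joined to all nodes of that player. Like the hub, this clique does not affect Lemma~\ref{lem:isgap}. The diameter is at most $3$, and only $O(\ell)=O(\log n)$ edges join different players.

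The size of a $(2-\eps)$-approximate solution can be counted in $O(1)$ rounds, and it distinguishes the two cases of Lemma~\ref{lem:isgap}. Theorem~\ref{thm:framework}, with a single site, gives a lower bound of $\Omega(q^2/\log^2n)=\Omega(n^2/\log^4n)$ rounds.
\end{proofof}

\section{Discussion}

Our results give the exponent of approximate coloring for every constant ratio, but the constant $k_0$ in Theorem~\ref{thm:lower} is very large, and small palettes remain open. For $3$-colorable graphs, Theorem~\ref{thm:upper} gives $6$ colors in $O(n^{4/3}\log^2n)$ rounds and $9$ colors in $O(n\log^2n)$ rounds. Do $6$, $7$ or $8$ colors require polynomially more than linear time? More generally, the least number of colors with which $k$-colorable graphs can be colored in $n^{1+o(1)}$ rounds is at most $k^2$, and by Theorem~\ref{thm:lower} it grows faster than any constant multiple of $k$. What is its order of growth?

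For unweighted independent set, the ratio exactly $2$ is the only constant ratio for which we have neither a near-linear algorithm nor a near-quadratic lower bound. It would be interesting to know whether this single ratio has an intermediate exponent of its own.

Finally, the exponents $1+1/(2^j-1)$ skip the interval between $4/3$ and $2$. Can a promise constraint satisfaction problem with a fixed finite template, such as coloring $k$-colorable graphs with $c$ colors, have an exponent inside this interval?

\end{document}
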